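# Cross-Talk Between Classes: Why the Pseudo-NTK Outperforms the Empirical Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical neural tangent kernel (eNTK) of a network with $O$ outputs on $N$ inputs is an $NO\times NO$ matrix, and it is commonly replaced by an $N\times N$ "pseudo-NTK" (pNTK). Mohamadi, Bae and Sutherland justified this replacement at large width. They also observed that it predicts *better* than the kernel it approximates. We trace this to cross-talk between classes that share parameters. For every architecture with a Gaussian read-out, we prove two risk inequalities in favour of the pNTK. Our main theorem then determines the cross-talk for networks with two trainable layers: the test error of the eNTK is that of an explicit scalar kernel plus an explicit nonnegative term. The theorem is non-asymptotic, allows arbitrary data and labels, and allows $N$ as large as $\exp(O^c)$. It needs no bound on the condition number, and it holds when the eNTK is far from its infinite-width limit. The proof also bounds the smallest eigenvalue of the eNTK and locates its interpolation threshold on arbitrary data.

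## 1 Introduction

A wide neural network trains like its linearization, a kernel method with the neural tangent kernel (Jacot et al., 2018; Lee et al., 2019). The finite-width version of this kernel is now a practical tool, for example in predicting generalization (Wei et al., 2022) and valuing data (Shin et al., 2026). For a network $f$ with $O$ outputs, it is the $O\times O$ matrix

$$\Theta(x_1,x_2)=\nabla_\theta f(x_1)\,\nabla_\theta f(x_2)^\top .$$

Regression with this kernel requires a linear system of size $NO$. Mohamadi et al. (2023) studied the scalar substitute $\hat\Theta(x_1,x_2)=\frac1O\mathbf 1^\top\Theta(x_1,x_2)\mathbf 1$. They showed that the two regressions agree as the width $n$ grows, with a bound that deteriorates polynomially in $N$, $O$ and $1/\lambda_{\min}$.

Their experiments showed something that a convergence theorem cannot explain: the substitute is almost always more accurate than the original. They left this as an open question, along with the behaviour of the smallest eigenvalue and the effect of training.

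To compare the two predictors, we need to know what eNTK regression does when it differs from its limit. The hidden parameters serve all classes at once, so fitting one class perturbs the others. We show that this has two effects. It changes the kernel that each class sees, and it adds noise to the predictions. The pNTK fits each class separately and avoids both. Our results are as follows.

- **Any architecture.** Under the natural Gaussian prior, the excess risk of the eNTK is at least about $(O+1)/2$ times that of the pNTK, once both kernels are near their mean. A second inequality compares cumulative errors for all labels and widths.
- **Test error (main result).** With two trainable layers, we compute the predictions and test error of eNTK regression from one $N\times N$ fixed-point equation. The error is of order $O^{-1/2}$, up to logarithms and a stability factor. Many classes suffice for a scalar description, with no assumption that the network is wide.
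- **Smallest eigenvalue.** For the same networks, we bound the eNTK below by a scalar kernel. This determines, up to a factor $1-\varepsilon$, how many outputs the linearized network can interpolate on a given dataset.

**Scope.** Our results on the eNTK use a random read-out on an arbitrary fixed backbone, so they cover initialization and pretrained networks with a fresh head. We describe the pNTK throughout cross-entropy training, but we do not analyze the eNTK of a trained head.

## 2 Related Work

Montanari & Zhong (2022) show that two-layer tangent regression with one output matches its limit on spherical data once parameters far outnumber samples. Benigni & Paquette (2025) find its spectrum when the two counts are comparable. Fan & Wang (2020) find spectra for deep networks with a fixed number of outputs. Correlations between outputs have been studied for Bayesian networks (Baglioni et al., 2024). The closest statistical precedents are scalar: the effective ridge of random features (Jacot et al., 2020) and dimension-free ridge regression (Cheng & Montanari, 2024).

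Our fixed-point equation is of the type familiar from operator-valued free probability (Helton et al., 2007). The difficulty is to prove that it applies. The randomness has dimension $O$, while its matrix coefficients have dimension $N\gg O$ and are badly conditioned.

Alt et al. (2019) treat coefficients of bounded dimension. Fan & Ma (2024) treat a model in which the two dimensions are equal, at a fixed spectral parameter. The small parameter of Bandeira et al. (2023) is here typically at least of order $N/n$. Haagerup & Thorbjørnsen (1999) and Bordenave & Collins (2023) allow very large coefficients, but locate spectral edges in models built from square random matrices.

Our proof borrows several ideas. We use the non-backtracking method (Benaych-Georges et al., 2020; Bordenave & Collins, 2023), which Dumitriu & Zhu (2024) applied to smallest singular values. We also use an inequality in the style of Buchholz (2001), and the expansion behind the coherent potential approximation (Soven, 1967).

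## 3 Class-Corrected Kernel

Let $f(x)=Wg(x)$, where $W\in\mathbb R^{O\times n}$ has independent $\mathcal N(0,\nu)$ entries. The backbone $g$, the $N$ training inputs and the $N'$ test inputs are fixed. The training and test labels are $Y\in\mathbb R^{N\times O}$ and $Y'\in\mathbb R^{N'\times O}$.

We write $\Theta$ and $\hat\Theta$ for the training matrices, *including* a ridge $\lambda\ge0$. A prime denotes the test-by-training matrix. The two predictors are

$$f^{lin}=\Theta'\Theta^{-1}\operatorname{vec}Y,\qquad \hat f^{lin}=\hat\Theta'\hat\Theta^{-1}Y .$$

These correspond to a network whose initial function has been subtracted.

Let $G_0=[g(x_a)^\top g(x_b)]_{ab}+\lambda I$. We assume $G_0\succ0$, for which any $\lambda>0$ suffices. Put $K_0=\mathbb E\hat\Theta$, so that $\mathbb E\Theta=I_O\otimes K_0$. We often omit the factor $I_O\otimes{}$. The letters $c,C$ denote positive universal constants.

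**Setting A (private parameters).** Different coordinates of $g$ depend on disjoint sets of trainable parameters.

This covers two-layer networks with any activation and any first-layer weights. It also covers training the last two layers of a deep network, where the first of the two may be a convolution with pooling. In Setting A,

$$\Theta=I_O\otimes G_0+\sum_{k=1}^n w_kw_k^\top\otimes G_k, \tag{1}$$

with independent $w_k\sim\mathcal N(0,I_O)$. Here $G_k$ is $\nu$ times the tangent kernel of unit $k$. We factor $G_k=F_kF_k^\top$ and $G_k'=F_k'F_k^\top$, using $p\le N+N'$ columns. Sums over $k$ run from $1$ to $n$.

For $t>0$, define the *class-corrected kernel* $K_t\succ0$ by

$$K_t=G_0+\sum_kF_kQ_kF_k^\top,\qquad Q_k=\big(I+tF_k^\top K_t^{-1}F_k\big)^{-1}. \tag{2}$$

The solution exists, is unique, and decreases in $t$ (Lemma B.1). Extend it to test points by $K_t'=G_0'+\sum_kF_k'Q_kF_k^\top$. The corresponding scalar predictor is $f_O=K_O'K_O^{-1}Y$.

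The $k$th summand in (2) is the parallel sum (Anderson & Duffin, 1969) of $G_k$ and $K_t/t$, so it lies below both. Thus a unit shared by $O$ classes can supply at most a $1/O$ share of any one class's kernel. When $G_k\ll K_0/O$, this cap has little effect and $K_O\approx K_0$. When $O\gg n$, it removes the hidden layer, since $K_O-G_0\preceq(n/O)K_O$. The law of the pNTK does not depend on $O$ at all.

## 4 Prediction Quality of Pseudo-NTK

### 4.1 pNTK Outperforms eNTK for Every Architecture

This subsection does not assume Setting A.

First suppose that each class's labels are an independent draw from the centered Gaussian process whose covariance is the mean pNTK, with training noise of variance $\lambda$. Given $W$, let $\mathcal X$ and $\hat{\mathcal X}$ be the expected squared test errors of $f^{lin}$ and $\hat f^{lin}$ in excess of the Bayes error.

**Theorem 4.1.** *Let $a,b>0$, and suppose that $\Theta\preceq bK_0$ with probability at least $1-\eta$. Then*

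$$\mathbb E\,\mathcal X\ \ge\ (1-9\sqrt\eta)\,\frac{a^2}{b^2}\cdot\frac{O+1}2\cdot\mathbb E\big[\hat{\mathcal X}\,\mathbf 1\{\hat\Theta\succeq aK_0\}\big].$$

When the eNTK converges spectrally to its mean, we may let $a,b\to1$ and $\eta\to0$. For ten classes the factor is then $5.5$.

The next inequality needs neither a prior nor concentration. Let $e_i,\hat e_i\in\mathbb R^O$ be the errors of the two regressions on example $i$ after fitting the first $i-1$ examples.

**Theorem 4.2.** *For every backbone, every labelled sequence and every $\lambda>0$,*

$$\mathbb E\sum_{i=1}^N\frac{\|\hat e_i\|^2}{1+\hat\Theta(x_i,x_i)/\lambda}\ \le\ \mathbb E\sum_{i=1}^N\|e_i\|^2 ,$$

*where $\hat\Theta(x_i,x_i)$ is the kernel value without the ridge.*

So the area under the pNTK's learning curve is at most the eNTK's, up to a weight that does not grow with $N$ or $O$. Both theorems are proved in Appendix A.

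### 4.2 Smallest Eigenvalue Is Controlled by a Scalar Kernel

**Theorem 4.3.** *In Setting A, let $0<\varepsilon\le1$ and $O\ge C(\log(2OnN)/\varepsilon)^{17}$. With probability at least $1-(2OnN)^{-12}$,*

$$\Theta\succeq\frac{\varepsilon^2}{80}\,I_O\otimes K_{(1+\varepsilon)O}.$$

Nothing is assumed about the data, the activation or the size of the ridge. The bound is strong enough to locate the interpolation threshold. Let $\mathcal N$ be the null space of the last-layer Gram matrix $G_0-\lambda I$. If $\mathcal N=0$, the ridgeless eNTK is always invertible. Otherwise set

$$O_*=\min_{0\ne U\subseteq\mathcal N}\ \frac{\sum_k\dim(F_k^\top U)}{\dim U},$$

where $U$ ranges over subspaces.

**Corollary 4.4.** *In Setting A, the ridgeless eNTK is singular if $O>O_*$. It is almost surely invertible if $O\le(1-\varepsilon)O_*$, provided that $0<\varepsilon\le\frac12$ and $O_*\ge C(\log(2O_*nN)/\varepsilon)^{17}$.*

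Up to the factor $1-\varepsilon$, a shortage of parameters on some subspace is therefore the only obstruction to interpolation. The proofs are in Appendix D.

### 4.3 eNTK Regression Is Scalar Regression Plus Cross-Talk

Take $t=O$ in (2), and define

$$T_k=K_O^{-1/2}F_kQ_kF_k^\top K_O^{-1/2},\qquad \mathcal L(\Delta)=O\sum_kT_k\Delta T_k,\qquad \Gamma=\Big\|\sum_{q\ge0}\mathcal L^q(I)\Big\| .$$

The number $\Gamma\ge1$ measures the stability of (2). By Lemma B.1, $\Gamma\le2/a$ whenever $K_{2O}\succeq aK_O$. It is therefore large only if doubling the number of classes would collapse the kernel in some direction.

**Theorem 4.5 (Informal).** *In Setting A, suppose that $O\ge\big(\Gamma\log(On(N+N'))\big)^C$. For any fixed labels, with high probability,*

$$\sum_{x\ \mathrm{test}}\|f^{lin}(x)-f_O(x)\|_\infty^2\le\tilde{\mathcal O}(B/O),$$

$$\|f^{lin}-Y'\|_F=\big(1\pm\tilde{\mathcal O}(O^{-1/2})\big)\sqrt{\|f_O-Y'\|_F^2+\mathcal V}\ \pm\ \tilde{\mathcal O}\big(\sqrt{B/O}\big).$$

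*The cross-talk $\mathcal V\ge0$ and the scale $B$ are explicit functions of $K_O$ and the data. The notation $\tilde{\mathcal O}$ hides only powers of $\Gamma$ and logarithms.*

Theorem E.1 is the formal statement. It also covers small $O$ when each unit contributes little to the kernel.

**Remark 4.6.** For one-hot labels and $N'=N$ i.i.d. inputs, Proposition E.2 gives $B=\tilde{\mathcal O}\big(N(1+\kappa/\lambda_{\min}(K_O))\big)$. Here $\kappa$ is the largest diagonal entry of the mean pNTK plus $O$ times that of a single unit's kernel. If $\lambda_{\min}(K_O)\gtrsim\kappa$, then at a typical test point all logits of the two predictors agree to $\tilde{\mathcal O}(O^{-1/2})$. They choose the same class wherever the margin is larger than this.

**Remark 4.7.** Summed over $O$ logits, these small errors add up to $\mathcal V$, which need not be small. Since $\mathcal V\ge0$, one scalar kernel has test error at most that of the eNTK for *every* choice of labels, up to the stated error.

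## 5 Application: Regression Without the Full Kernel

The kernel $K_O$ can be computed by iterating (2) from $K_0$. By Lemma B.1, the $j$th iterate lies between $K_O$ and $(1+\chi\Gamma e^{-j/\Gamma})K_O$, where $\chi=\|K_O^{-1/2}K_0K_O^{-1/2}\|$.

Each iteration takes $\mathcal O(N^3+nN^2p+np^3)$ time and can process one unit at a time. This cost does not involve $O$. Theorem 4.5 thus recovers the logits of the eNTK from $N\times N$ computations, including in regimes where the pNTK does not approximate it.

## 6 Application: The pNTK During Training

The sum of logits is the one output direction that softmax ignores. The associated conservation law is known (Kunin et al., 2021). Together with Gaussian independence, it determines the law of the pNTK at every step.

**Proposition 6.1.** *Train any architecture on the cross-entropy loss by SGD with momentum and weight decay. Use a fixed schedule, and minibatches independent of the initial read-out. There are deterministic numbers $c_s$ such that, given the backbone at step $s$, the pNTK is distributed exactly as for a fresh read-out with variance $c_s^2\nu$. Without weight decay, $c_s=1$.*

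The pNTK of such a network therefore contains no information about the trained head beyond what is in the backbone. Theorems 4.1 and 4.2 compare it, at every step, with the eNTK of the same backbone after the head is reset.

## 7 Discussion

With a random read-out, the off-diagonal blocks of the eNTK carry no information about the task. In Setting A we have shown what they do: they shrink the kernel from $K_0$ to $K_O$ and add the noise $\mathcal V$.

Several limitations remain. The exact law requires private parameters, so for fully trainable deep networks we have only the inequalities of Section 4.1. We do not claim that the pNTK itself wins for every label set at a fixed sample size, since $K_O$ may suit a particular target better than $K_0$. Our logarithmic exponents are large and have not been optimized. The eNTK of a trained head, whose off-diagonal blocks do depend on the task, remains open.

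## Appendix A. Comparisons for Arbitrary Architectures

### A.1 Background

We use Wick's formula, $\chi^2$ tail bounds, Gaussian concentration for Lipschitz functions, and the following three facts.

**Hypercontractivity** (Janson, 1997). A polynomial $P$ of degree $d$ in Gaussian variables satisfies $\|P\|_{L^r}\le(r-1)^{d/2}\|P\|_{L^2}$ for $r\ge2$. Hence, for vector-valued $P$ and any event $\mathcal F$,

$$\mathbb E[\|P\|^2\mathbf 1_{\mathcal F}]\le3^d\sqrt{\Pr(\mathcal F)}\ \mathbb E\|P\|^2. \tag{3}$$

**Matrix series** (Tropp, 2012). Let $\gamma_i$ be independent standard Gaussians or signs. Let $A_i$ be $d_1\times d_2$ matrices with $\|\sum A_iA_i^\top\|\le v$ and $\|\sum A_i^\top A_i\|\le v$. Then

$$\Pr\Big(\Big\|\sum\gamma_iA_i\Big\|\ge s\Big)\le(d_1+d_2)e^{-s^2/2v}. \tag{4}$$

**Broken circuits** (Whitney, 1932). The indicator that a colouring of a simple graph is proper equals $\sum_{\mathsf F}(-1)^{|\mathsf F|}\mathbf 1\{\text{the colouring is constant on the components of }\mathsf F\}$. The sum is over a fixed family of forests, which includes the empty one. This follows from inclusion–exclusion, because edge sets containing a broken circuit cancel in pairs with the same components.

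### A.2 Proofs

*Proof of Theorem 4.1.* The Bayes predictor is $S_0Y$, where $S_0=K_0'K_0^{-1}$. Put $\Delta=(\Theta'-S_0\Theta)K_0^{-1/2}$, and define $\hat\Delta$ in the same way from $\hat\Theta$. Since $K_0^{-1/2}Y$ is standard Gaussian,

$$\mathcal X=\|\Delta K_0^{1/2}\Theta^{-1}K_0^{1/2}\|_F^2,\qquad \hat{\mathcal X}=O\,\|\hat\Delta K_0^{1/2}\hat\Theta^{-1}K_0^{1/2}\|_F^2 .$$

The matrix $\Delta$ is centered. Each entry of its class block $\Delta_{ij}$ has the form $\xi_i^\top M\xi_j-\delta_{ij}\operatorname{tr}M$, where the $\xi_i$ are the standardized rows of $W$ and $M$ does not depend on $i,j$. Its variance is $\|M\|_F^2$ if $i\ne j$, and at most $2\|M\|_F^2$ if $i=j$. Also $\hat\Delta$ has the law of $\Delta_{11}$. Therefore

$$\mathbb E\|\Delta\|_F^2\ge\Big(O+\tfrac{O(O-1)}2\Big)\mathbb E\|\hat\Delta\|_F^2=\tfrac{O+1}2\cdot O\,\mathbb E\|\hat\Delta\|_F^2 .$$

By (3), $\mathbb E\mathcal X\ge b^{-2}(1-9\sqrt\eta)\,\mathbb E\|\Delta\|_F^2$. On the event $\hat\Theta\succeq aK_0$, we have $\hat{\mathcal X}\le a^{-2}O\|\hat\Delta\|_F^2$. These three bounds give the claim. ∎

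*Proof of Theorem 4.2.* Changing the signs of rows of $W$ preserves its law. Averaging $\Theta$ over all sign changes leaves only its diagonal class blocks, each distributed as $\hat\Theta$. Inversion is operator convex, so $\mathbb E\Theta^{-1}\succeq I_O\otimes\mathbb E\hat\Theta^{-1}$.

Block Cholesky factorization in the order of the examples gives, as in Zhdanov & Kalnishkan (2013),

$$(\operatorname{vec}Y)^\top\Theta^{-1}\operatorname{vec}Y=\sum_ie_i^\top P_i^{-1}e_i,\qquad \operatorname{tr}(Y^\top\hat\Theta^{-1}Y)=\sum_i\|\hat e_i\|^2/\hat P_i .$$

Here $P_i$ and $\hat P_i$ are the successive Schur complements. They satisfy $P_i\succeq\lambda I$ and $\hat P_i\le\lambda+\hat\Theta(x_i,x_i)$. Take expectations and multiply by $\lambda$. ∎

*Proof of Proposition 6.1.* Write $W=W^\circ+\mathbf 1v^\top/\sqrt O$ with $\mathbf 1^\top W^\circ=0$. Initially, $v\sim\mathcal N(0,\nu I)$ is independent of $W^\circ$ and of the backbone.

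The loss does not depend on $v$, and the update is linear in the gradients and weights. So the trajectory of $W^\circ$ and the backbone does not involve $v$. Moreover $v_s=c_sv_0$, where $c_s$ follows the update with zero loss gradient. The pNTK equals $g(x_1)^\top g(x_2)+v_s^\top\nabla g(x_1)\nabla g(x_2)^\top v_s$, which has the stated conditional law. ∎

## Appendix B. The Fixed Point

**Lemma B.1.** *In Setting A:*

1. *Equation (2) has a unique positive definite solution. It decreases in $t$ and increases in $\lambda$.*
2. *If $K_{2O}\succeq aK_O$, then $\Gamma\le2/a$. In particular, $\Gamma<\infty$.*
3. *The iterates of (2) from $K_0$ satisfy the bounds of Section 5.*
4. *If $G_k\preceq\tau K_0$ for all $k$ and $O\tau<1$, then $K_O\succeq(1-O\tau)K_0$, $\|T_k\|\le\tau$ and $\Gamma\le(1-O\tau)^{-1}$.*

*Proof.* Let $\Psi_t(K)$ be the right side of (2), with $K$ in place of $K_t$. Completing the square gives

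$$v^\top F_k(I+tF_k^\top K^{-1}F_k)^{-1}F_k^\top v=\min_u\ \|F_k^\top(v-u)\|^2+u^\top Ku/t. \tag{5}$$

So $\Psi_t$ increases in $K$, decreases in $t$, and takes values between $G_0$ and $K_0$. Also $\Psi_t(sK)-G_0\preceq s(\Psi_t(K)-G_0)$ for $s\ge1$.

(1) The iterates from $K_0$ decrease to a solution. This solution dominates every $K\succ0$ with $K\preceq\Psi_t(K)$, which gives both monotonicity claims. Suppose $K,\tilde K$ are solutions, and the least $s$ with $K\preceq s\tilde K$ exceeds $1$. Then $K\preceq G_0+s(\tilde K-G_0)\prec s\tilde K$, a contradiction. Uniqueness follows by symmetry.

(2) Use coordinates in which $K_O=I$. The minimizer in (5) at $K=I$, $t=O$ is $u=OT_kv$. Using it as a trial vector gives

$$\Psi_O(I+\Delta)\preceq I+\mathcal L(\Delta). \tag{6}$$

Since $K_{2O}=\Psi_O(K_{2O}/2)$, the matrix $D=I-K_{2O}/2\succeq0$ satisfies $D-\mathcal L(D)\succeq K_{2O}/2\succeq aI/2$. Applying $\mathcal L^q$ and summing over $q$ gives $\Gamma\le2/a$.

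(3) Put $\Lambda=\sum_{q\ge0}\mathcal L^q(I)$. Then

$$I\preceq\Lambda\preceq\Gamma I,\qquad\mathcal L(\Lambda)=\Lambda-I,\qquad\mathcal L^q(I)\preceq\mathcal L^q(\Lambda)\preceq\Gamma e^{-q/\Gamma}I. \tag{7}$$

The last bound uses $\mathcal L(\Lambda)\preceq(1-1/\Gamma)\Lambda$. Now iterate (6).

(4) Let $s=1-O\tau$. In coordinates with $K_0=I$, we have $G_k(I+OG_k/s)^{-1}\succeq sG_k$. So $\Psi_O(sK_0)\succeq sK_0$, and hence $K_O\succeq sK_0$. It follows that $G_k\preceq(\tau/s)K_O$ and $\|T_k\|\le\tau/(s+O\tau)=\tau$. Since $\sum_kT_k\preceq I$, we get $\mathcal L(I)\preceq O\tau I$. ∎

We will work with rescaled factors. Put $J_k=K_t^{-1/2}F_kQ_k^{1/2}$, $T_k=J_kJ_k^\top$ and $T_0=K_t^{-1/2}G_0K_t^{-1/2}$. Equation (2) becomes

$$T_0+\sum_kJ_kJ_k^\top=I,\qquad Q_k+tJ_k^\top J_k=I. \tag{8}$$

For any family $(J_k)$, write $V_k=w_k\otimes J_k$ and $X=[V_1\ \cdots\ V_n]$. With $Q=\bigoplus_kQ_k\preceq I$, equation (1) reads

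$$K_t^{-1/2}\Theta K_t^{-1/2}=T_0+XQ^{-1}X^\top\succeq T_0+XX^\top. \tag{9}$$

This rescaling is what removes the condition number from the problem.

## Appendix C. Moments of Non-Backtracking Words

**Lemma C.1.** *Let $A^{(i)}_k$, for $i\le L$ and $k\le n$, be matrices of compatible sizes. Suppose that for each $i$,*

$$\max_k\|A_k^{(i)}\|\le u,\qquad\Big\|\sum_kA_k^{(i)}A_k^{(i)\top}\Big\|\le v,\qquad\Big\|\sum_kA_k^{(i)\top}A_k^{(i)}\Big\|\le v. \tag{10}$$

*Partition $\{1,\dots,L\}$ into $s$ blocks, none a singleton. The sum of $A^{(1)}_{k_1}\cdots A^{(L)}_{k_L}$ over all sequences that are constant on blocks has norm at most $v^su^{L-2s}$.*

*Proof.* Give each block its own tensor factor $\mathbb R^n$. At the first position of a block, place $\sum_ke_k^\top\otimes A_k^{(i)}$. At an interior position, place $\sum_ke_ke_k^\top\otimes A_k^{(i)}$. At its last position, place $\sum_ke_k\otimes A^{(i)}_k$. Let each act as the identity on the factors of the other blocks that are open at that position. The product of these $L$ operators is the required sum, and their norms are at most $\sqrt v$, $u$ and $\sqrt v$ respectively. ∎

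Let $\mathsf W_k=w_kw_k^\top-I_O$. Call a sequence *non-backtracking* (NB) if its consecutive entries differ.

**Lemma C.2.** *Let $L=q+q'$ with $q,q'\ge1$. Suppose that (10) holds with $u=2/m$ and $v=\rho/m$, where $\frac12\le\rho\le1$ and $m\ge\max(O,CL^{17})$. Define*

$$M=\sum\mathbb E(\mathsf W_{k_1}\cdots\mathsf W_{k_L})_{11}\,A^{(1)}_{k_1}\cdots A^{(L)}_{k_L},$$

*summed over sequences for which $(k_1,\dots,k_q)$ and $(k_{q+1},\dots,k_L)$ are both NB. Then*

$$\Big\|M-\mathbf 1_{q=q'}\,O^q\sum_{k_1,\dots,k_q}A^{(1)}_{k_1}\cdots A^{(q)}_{k_q}A^{(q+1)}_{k_q}\cdots A^{(2q)}_{k_1}\Big\|\le\frac{CL^{17}\rho^{L/2}}m,$$

*where the displayed sum is unrestricted. If the entry in the definition of $M$ is replaced by $(\mathsf W_{k_1}\cdots\mathsf W_{k_q})_{11}(\mathsf W_{k_{q+1}}\cdots\mathsf W_{k_L})_{11}$, the same bound holds with $O^{q-1}$ in place of $O^q$.*

*Proof.* **Diagrams.** Expand the entry over class indices $c_0,\dots,c_L$, with $c_0=c_L=1$. Draw a polygon with $2L$ sides and corners $c_0,k_1,c_1,\dots,k_L$. Each side represents one Gaussian entry. Wick's formula gives a sum over pairings $\pi$ of the sides. Since $\mathsf W_k$ is centered, the two sides at a corner $k_i$ are never paired.

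Gluing paired sides gives a connected bipartite multigraph with $L$ edges, $r$ class vertices and $s$ unit vertices. The degree of a vertex is its number of corners. Let $h=L-r-s+1\ge0$ be the cycle rank. Summing over the class indices gives a factor $O^{r-1}$.

A leaf is a corner whose two sides are paired, so no unit vertex is a leaf. A leaf at $c_i$ with $i\notin\{0,q\}$ forces $k_i=k_{i+1}$ and contributes zero. We may therefore assume that only $c_0$ and $c_q$ can be leaves. Then $r\le L/2+1$, and hence

$$L-2s\le2h. \tag{11}$$

**Counting pairings.** We have $\sum(\deg-2)=2h-2$, and there are at most two leaves. So at most $6h+2$ corners belong to vertices of degree other than two.

Suppose the corner between sides $j$ and $j+1$ belongs to a vertex of degree two. Then $\pi(j)$ and $\pi(j+1)$ are the two sides at that vertex's other corner, so $\pi(j)$ determines $\pi(j+1)$. Thus $\pi$ is determined by $\pi(1)$ and at most $6h+2$ pairs $(j,\pi(j+1))$. There are at most $(2L)^{12h+5}$ pairings of cycle rank $h$.

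If $h=0$, the graph is a path from $c_0$ to $c_q$, and $\pi$ is the reflection of the polygon. This requires $q=q'$, and gives $r=q+1$.

**Removing the constraints.** If the NB condition requires two corners of one unit vertex to differ, the pairing contributes zero. Otherwise the condition asks for a proper colouring of a simple graph on the unit vertices, with at most $L$ edges. Expand it by Whitney's identity.

There are at most $L^j$ forests with $j$ edges. Each gives an unrestricted sum with $s-j$ blocks, none a singleton. By Lemma C.1 and (11), its contribution has norm at most

$$m^{r-1}(\rho/m)^{s-j}(2/m)^{L-2s+2j}=m^{-h-j}\rho^{s-j}2^{L-2s+2j}\le\rho^{L/2}(8/m)^{h+j}.$$

The term $h=j=0$ is the stated main term. The others total at most

$$(2L)^5\rho^{L/2}\sum_{h+j\ge1}\big(8(2L)^{12}/m\big)^{h+j}\le CL^{17}\rho^{L/2}/m .$$

For the last claim, also fix $c_q=1$. This can only reduce the factor $O^{r-1}$, and it divides the main term by $O$. ∎

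## Appendix D. Smallest Eigenvalue of the eNTK

In the next two lemmas, $J_k$ are arbitrary $N\times p$ matrices and $T_k=J_kJ_k^\top$. We assume $\ell\ge\max(1,\log(2OnN))$ and $O\ge C(\ell/\varepsilon)^{17}$. Put

$$Z_k=-\mathsf W_k\otimes T_k=T_k-V_kV_k^\top .$$

**Lemma D.1.** *Suppose that $O\|T_k\|\le2$ for all $k$, and $O\|\sum_kT_k^2\|\le1-\varepsilon$ with $0<\varepsilon\le\frac12$. Let*

$$D_1=I-\sum_kT_k,\qquad D_2=\bigoplus_k(I-OJ_k^\top J_k),\qquad\eta=C\sqrt{\ell/O}.$$

*With probability at least $1-e^{-12\ell}$, both of the following hold.*

1. *If $D_2\succ\eta I$, then $D_1+\eta I+X(D_2-\eta I)^{-1}X^\top\succ0$.*
2. *If $D_1\succ\eta I$, then $D_2+\eta I+X^\top(D_1-\eta I)^{-1}X\succ0$.*

*Proof.* Define the NB operator by $(\mathcal B\psi)_k=Z_k\sum_{l\ne k}\psi_l$. The $(k,l)$ block of $\mathcal B^q$ is the sum of $Z_{k_1}\cdots Z_{k_q}$ over NB sequences with $k_1=k$ and $k_q\ne l$. These two restrictions only set some coefficients to zero.

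Apply Lemma C.2 with $m=O$ and $\rho=1-\varepsilon$, and bound its main term by Lemma C.1. This gives $\mathbb E\|\mathcal B^q\|_F^2\le2n^2NO\rho^q$ for $q=\lceil15\ell/\varepsilon\rceil$. So, except with probability $e^{-13\ell}$, the spectral radius of $\mathcal B$ is less than one. Except with the same probability, $|\|w_k\|^2-O|\le C\sqrt{O\ell}$ for all $k$. We work on these two events.

Consider the symmetric matrix

$$\mathcal H=\begin{pmatrix}I-\sum_kT_k(I+T_k)^{-1}&[(I+T_k)^{-1}V_k]_k\\ {}[(I+T_k)^{-1}V_k]_k^\top&\bigoplus_k\big(V_k^\top(I+T_k)^{-1}V_k-I\big)\end{pmatrix}.$$

We claim that it is nonsingular. Given a null vector $(\alpha,\theta)$, set $\phi_k=(I+T_k)^{-1}(\alpha+V_k\theta_k)$ and $\psi_k=\alpha-\phi_k$. The second block row says $\theta_k=V_k^\top\phi_k$, which gives $\psi_k=Z_k\phi_k$. The first says $\alpha=\sum_k\psi_k$, which gives $\phi_k=\sum_{l\ne k}\psi_l$. Hence $\mathcal B\psi=\psi$. So $\psi=0$, and then $\alpha$, $\phi$ and $\theta$ all vanish.

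Replacing $J_k$ by $\sqrt zJ_k$ replaces $\mathcal B$ by $z\mathcal B$. So $\mathcal H$ stays nonsingular as $z$ moves from $1$ to $0$, where it becomes $\operatorname{diag}(I,-I)$. It therefore has $NO$ positive and $np$ negative eigenvalues.

Put $P_k=J_k^\top J_k$, and multiply $\mathcal H$ on both sides by $\operatorname{diag}(I,\bigoplus_k(I+P_k))$. The off-diagonal block becomes $X$. The lower block becomes $\bigoplus_k\big(\|w_k\|^2P_k(I+P_k)-(I+P_k)^2\big)$, which is within $\eta$ of $-D_2$. The upper block is within $1/O$ of $D_1$.

In case 1 the lower block is negative definite. By additivity of inertia, its Schur complement is positive definite, which gives the claim. In case 2 the upper block is positive definite, so its Schur complement is negative definite. ∎

**Lemma D.2.** *Let $0<\varepsilon\le1$. Each of the following holds with probability at least $1-e^{-12\ell}$.*

1. *If $O\|J_k\|^2\le1-\varepsilon$ for all $k$, and $D+\sum_kJ_kJ_k^\top=I$ with $D\succeq0$, then $D+XX^\top\succeq\frac{\varepsilon^2}{20}I$.*
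2. *If $\|\sum_kJ_kJ_k^\top\|\le1-\varepsilon$, and $D+\bigoplus_kOJ_k^\top J_k=I$ with $D\succeq0$, then $D+X^\top X\succeq\frac{\varepsilon^2}{20}I$.*

*Proof.* Apply Lemma D.1 to $\sqrt zJ_k$ with $z=1+\varepsilon/4$. In both cases, $O\|\sum_k(zT_k)^2\|\le z^2(1-\varepsilon)\le1-\varepsilon/2$. The lower bound on $O$ gives $\eta\le\varepsilon/8$.

In case 1, $D_2\succeq\frac{3\varepsilon}4I$ and $D_1=zD-\frac\varepsilon4I$. Hence $zD+\frac{2z}\varepsilon XX^\top\succ\frac\varepsilon8I$, which implies the claim. Case 2 is the same with $D_1$ and $D_2$ exchanged. ∎

*Proof of Theorem 4.3.* Take $t=(1+\varepsilon)O$ in (8). Then $O\|J_k\|^2\le(1+\varepsilon)^{-1}\le1-\varepsilon/2$. Apply Lemma D.2(1) with $D=T_0$, and use (9). ∎

*Proof of Corollary 4.4.* If $O>O_*$, take a minimizing $U$. The map $\alpha\mapsto((w_k^\top\otimes F_k^\top)\alpha)_k$ sends $\mathbb R^O\otimes U$ into a space of smaller dimension. A nonzero vector in its kernel is a null vector of the ridgeless eNTK.

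For the converse, fix $t<O_*$ and let $K_*=\lim_{\lambda\downarrow0}K_t$. We show that $K_*\succ0$. Suppose instead that its null space $U\subseteq\mathcal N$ is nonzero. Fix $\eta>0$, and write $u=u_0+u_1$ with $u_0\in U$ and $u_1\perp U$. Since $0\preceq K_t-K_*\to0$, for small $\lambda$ we have

$$u^\top K_tu\ge(1-\eta)u_0^\top K_tu_0+a\|u_1\|^2,$$

with $a>0$ independent of $\lambda$. So for $v\in U$, the minimum in (5) is at least

$$\min_{u_0\in U}\ a'\|F_k^\top(v-u_0)\|^2+(1-\eta)u_0^\top K_tu_0/t,$$

with $a'>0$ independent of $\lambda$.

Let $K_U$ be the compression of $K_t$ to $U$, so that $K_U\to0$. Relative to $K_U$, the last quadratic form has $\dim(F_k^\top U)$ nonzero eigenvalues, each tending to $(1-\eta)/t$. Compress (2) to $U$, multiply by $K_U^{-1}$ and take traces. In the limit, $\dim U\ge(1-\eta)O_*\dim U/t$, which is false for small $\eta$.

Now take $O=\lfloor(1-\varepsilon)O_*\rfloor$ and $t=(1+\varepsilon)O<O_*$. Apply Theorem 4.3 with $0<\lambda<\varepsilon^2\lambda_{\min}(K_*)/80$. It shows that the ridgeless eNTK is invertible with positive probability. Its determinant is a polynomial in $W$, so it is invertible almost surely. Smaller $O$ follow by taking principal submatrices. ∎

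## Appendix E. Kernel Regression Using the eNTK

Take $t=O$ in (8). Let $m\ge O$ be any number with $\|T_k\|\le1/m$ for all $k\ge1$. The choice $m=O$ is always allowed, and $m=1/\tau$ is allowed under Lemma B.1(4). Define

$$R_k=(F_k'-K_O'K_O^{-1}F_k)Q_k^{1/2},\qquad E_k=R_kJ_k^\top,\qquad\tilde Y=K_O^{-1/2}Y,$$

$$\mathcal V=\sum_{q\ge0}\operatorname{tr}\Big[\tilde Y^\top\mathcal L^q\Big(O\sum_kE_k^\top E_k\Big)\tilde Y\Big],\qquad\mathcal R=\|f_O-Y'\|_F^2+\mathcal V,$$

$$\sigma=\max\Big\{\Big\|\sum_kR_kR_k^\top\Big\|,\ m\max_k\|R_k\|^2\Big\},\qquad B=\sigma\|\tilde Y\|_F^2 .$$

**Theorem E.1.** *In Setting A, let $\ell=\lceil2\Gamma\log(2mn(N+N'))\rceil$ and $\delta=\ell^C/\sqrt m$, and suppose that $\delta\le1$. For any fixed $Y$ and $Y'$, with probability at least $1-m^{-10}$:*

1. $\Theta\succeq c\,\Gamma^{-4}\,I_O\otimes K_O$;
2. $\sum_{x\ \mathrm{test}}\|f^{lin}(x)-f_O(x)\|_\infty^2\le\delta^2B$;
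3. $\big|\,\|f^{lin}-Y'\|_F-\sqrt{\mathcal R}\,\big|\le\delta(\sqrt B+\sqrt{\mathcal R})$.

*Proof.* The exponent in $\delta$ may increase from line to line. Note that $\Gamma\le\ell\le m$.

**Step 1: Linearization.** Put $y=\operatorname{vec}\tilde Y$ and

$$H=\begin{pmatrix}T_0&X\\-X^\top&Q\end{pmatrix},\qquad\begin{pmatrix}\alpha^*\\\theta^*\end{pmatrix}=H^{-1}\begin{pmatrix}y\\0\end{pmatrix}.$$

By (9), $\Theta^{-1}\operatorname{vec}Y=K_O^{-1/2}\alpha^*$ and $\theta^*=Q^{-1}X^\top\alpha^*$.

Let $S=K_O'K_O^{-1}$, $E=\sum_kE_k$ and $X'=[w_k\otimes R_k]_k$. The identity $K_O'-SK_O=0$ says that $(G_0'-SG_0)K_O^{-1/2}=-E$. Hence

$$\Xi:=f^{lin}-f_O=(\Theta'-S\Theta)K_O^{-1/2}\alpha^*=X'\theta^*-E\alpha^*. \tag{12}$$

This expression is linear in $y$ and in $(R_k)$. Parts 2 and 3 are trivial if $B=0$, so we may rescale to $\|y\|=\sigma=1$. Then $\|E\|\le1$. Both $(T_k)$ and $(E_k)$ satisfy (10) with $u=v=1/m$, and $\mathcal V\le\Gamma O/m$.

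**Step 2: $H$ has a bounded inverse.** We claim that, except with probability $2e^{-12\ell}$,

$$T_0+XX^\top\succeq\mu I,\qquad Q+X^\top X\succeq\mu I,\qquad\mu=c\,\Gamma^{-4}. \tag{13}$$

Suppose first that $m\ge2O$. Then $Q\succeq I/2$, which gives the second bound. For the first, extend each $w_k$ to dimension $\lfloor m/2\rfloor$, apply Lemma D.2(1) with $\varepsilon=\frac12$, and take a principal submatrix.

Now suppose that $m<2O$. The identities (8) leave no slack for Lemma D.2, so we create some by reweighting with $\Lambda$. Let $\varepsilon=1/(4\Gamma^2)$ and $\Omega_k=\varepsilon OJ_k^\top\Lambda J_k$. By (7) and (8),

$$\sum_kJ_k\Omega_kJ_k^\top=\varepsilon(\Lambda-I),\qquad\|\Omega_k\|\le\varepsilon\Gamma\le\tfrac14,\qquad(\varepsilon\Gamma)^2=\varepsilon/4 .$$

For the first bound, let $M=T_0+\sum_kJ_k(I+\Omega_k)^{-1}J_k^\top\preceq I$. Since $(I+\Omega_k)^{-1}\succeq I-\Omega_k$,

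$$M\succeq I-\varepsilon\Lambda+\varepsilon I\succeq(I+\varepsilon\Lambda)^{-1}+\tfrac{3\varepsilon}4I .$$

Also $I+\Omega_k\succeq OJ_k^\top(I+\varepsilon\Lambda)J_k$, so

$$OJ_k(I+\Omega_k)^{-1}J_k^\top\preceq(I+\varepsilon\Lambda)^{-1}\preceq(1-\tfrac{3\varepsilon}4)M .$$

Apply Lemma D.2(1) to $M^{-1/2}J_k(I+\Omega_k)^{-1/2}$, with $D=M^{-1/2}T_0M^{-1/2}$. This gives $T_0+XX^\top\succeq c\varepsilon^2M$, and $M\succeq\frac34I$.

For the second bound, note that $I-\Omega_k=Q_k+OJ_k^\top(I-\varepsilon\Lambda)J_k$ and $(I-\Omega_k)^{-1}\preceq I+\Omega_k+\frac\varepsilon3I$. Therefore

$$\sum_kJ_k(I-\Omega_k)^{-1}J_k^\top\preceq I+\varepsilon\Lambda-\tfrac{2\varepsilon}3I\preceq(1-\tfrac\varepsilon2)(I-\varepsilon\Lambda)^{-1}.$$

Apply Lemma D.2(2) to $(I-\varepsilon\Lambda)^{1/2}J_k(I-\Omega_k)^{-1/2}$. This gives $Q+X^\top X\succeq c\varepsilon^2\bigoplus_k(I-\Omega_k)$, and proves (13). Part 1 follows from (9).

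To bound $H^{-1}$, take any $z=(\alpha,\theta)$. Then $\alpha^\top T_0\alpha+\theta^\top Q\theta=z^\top Hz$. Since $T_0,Q\preceq I$, we also have $\|X\theta\|^2+\|X^\top\alpha\|^2\le2\|Hz\|^2+2z^\top Hz$. So (13) gives $\mu\|z\|^2\le3\|z\|\|Hz\|+2\|Hz\|^2$, and hence $\|H^{-1}\|\le C\Gamma^4$.

Let $\mathcal E$ be the event that (13) holds, $\max_k|\|w_k\|^2-O|\le C\sqrt{m\ell}$, and $\|X'\|\le C\sqrt\ell$. By $\chi^2$ tails and (4), $\Pr(\mathcal E^c)\le4e^{-12\ell}$. On $\mathcal E$ we have $\|V_k\|\le2$.

**Step 3: An approximate solution.** Let $\Pi_q^{(k)}$ be the sum of $Z_{k_1}\cdots Z_{k_q}$ over NB sequences with $k_1=k$. Define

$$\psi_k=\sum_{q=1}^\ell\Pi_q^{(k)}y,\quad\alpha=y+\sum_k\psi_k,\quad\phi_k=\alpha-\psi_k,\quad\theta_k=V_k^\top\phi_k,\quad\zeta_k=\Pi^{(k)}_{\ell+1}y .$$

By construction, $Z_k\phi_k=\psi_k+\zeta_k$. Equivalently,

$$V_k\theta_k=T_k\alpha-(I+T_k)\psi_k-\zeta_k. \tag{14}$$

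Summing (14) over $k$ and using (8) gives

$$T_0\alpha+X\theta-y=-\sum_kT_k\psi_k-\sum_k\zeta_k .$$

Since $V_k^\top Z_k=(1-\|w_k\|^2)J_k^\top J_kV_k^\top$, we also have

$$Q_k\theta_k-V_k^\top\alpha=(\|w_k\|^2-O-1)J_k^\top J_k\theta_k+V_k^\top\zeta_k .$$

Let $\psi$ and $\zeta$ be the stacked vectors, and put $\beta=\|\zeta\|+\|\sum_k\zeta_k\|$. On $\mathcal E$, equation (14) gives $\|\psi\|\le\|\alpha\|+2\|\theta\|+\|\zeta\|$. By (10), $\|\sum_kT_k\psi_k\|\le\|\psi\|/\sqrt m$. Thus

$$\|H(\alpha,\theta)-(y,0)\|\le C\sqrt{\ell/m}\,\|(\alpha,\theta)\|+C\beta .$$

Multiply by $\|H^{-1}\|$, use $\|(\alpha^*,\theta^*)\|\le C\Gamma^4$, and absorb the small multiple of the difference. On $\mathcal E$ this yields

$$\|(\alpha,\theta)-(\alpha^*,\theta^*)\|\le C\Gamma^8\big(\sqrt{\ell/m}+\beta\big). \tag{15}$$

The second moments below are invariant under rotations of $\mathbb R^O$. They therefore have the form $I_O\otimes M$, and Lemma C.2 with $\rho=1$ computes $M$.

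Both $\sum_k\zeta_k$ and $\zeta$ are NB sums of length $\ell+1$ applied to $y$. Their first coefficients are $T_k$ and $e_k\otimes T_k$ respectively, and both families satisfy (10). In each case the main term is $\mathcal L^{\ell+1}(I)$, which has norm at most $1/m$ by (7). So $\mathbb E\beta^2\le C\ell^{17}/m$.

**Step 4: Moments of the predictions.** Define

$$\mathcal A=\sum_{q=1}^{\ell+1}(-1)^{q-1}\sum_{\mathrm{NB}}\mathsf W_{k_1}\cdots\mathsf W_{k_q}\otimes E_{k_1}T_{k_2}\cdots T_{k_q}.$$

Then

$$X'\theta-E\alpha=\sum_k(\mathsf W_k\otimes E_k)\phi_k-\sum_kE_k\psi_k=\mathcal Ay-\sum_kE_k\psi_k .$$

The last sum has norm at most $\|\psi\|/\sqrt m$. With (12) and (15), this gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Xi-\mathcal Ay\|^2\big]\le\delta^2. \tag{16}$$

Apply both parts of Lemma C.2 to each pair of lengths in $\mathcal A^\top\mathcal A$. The main term for length $q$ is $\mathcal L^{q-1}(O\sum_kE_k^\top E_k)$. By (7), the omitted terms with $q>\ell+1$ total at most $1/m$. Writing $\mathcal A_{11}$ for the first diagonal class block, we obtain

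$$\big|\mathbb E\|\mathcal Ay\|^2-\mathcal V\big|\le\delta^2,\qquad\|\mathbb E\mathcal A_{11}^\top\mathcal A_{11}\|\le\delta^2. \tag{17}$$

Since $\mathbb E\mathcal A=I_O\otimes\mathbb E\mathcal A_{11}$, it follows that $\|\mathbb E\mathcal Ay\|\le\delta$.

**Step 5: The cross-talk is spread over the classes.** Write $\mathcal A=I_O\otimes\bar{\mathcal A}+\mathcal A^\circ$, where $\bar{\mathcal A}=O^{-1}\sum_i\mathcal A_{ii}$. By Jensen's inequality and (17), $\mathbb E\|(I_O\otimes\bar{\mathcal A})y\|^2\le\delta^2$.

The law of $\mathcal A^\circ$ is unchanged under conjugation by an independent Haar orthogonal matrix with columns $u_1,\dots,u_O$. After this conjugation, coordinate $(i,x)$ of $\mathcal A^\circ y$ is

$$\sum_ju_i^\top M_{xj}u_j,\qquad M_{xj}=\sum_{a=1}^N\mathcal A^\circ(x,x_a)\tilde Y_{aj}.$$

Each $M_{xj}$ is a traceless $O\times O$ matrix. Put $s_x^2=O^{-2}\sum_j\|M_{xj}\|_F^2$. We claim that, given $\mathcal A$, this coordinate has $L^r$ norm at most $Crs_x$ for $r\ge2$.

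For the term $j=i$, multiply $u_i$ by an independent $\chi_O$ variable to make it Gaussian. Jensen's inequality and hypercontractivity bound its $L^r$ norm by $Cr\|M_{xi}\|_F/O$.

For the other terms, condition on $u_i$. Their sum is then linear in a Haar basis of $u_i^\perp$. Such a basis is the polar factor of a Gaussian matrix, whose conditional mean is that factor times a number at least $c\sqrt O$. By Jensen's inequality, the conditional $L^r$ norm is at most $C\sqrt{r/O}\,(u_i^\top P u_i)^{1/2}$, where $P=\sum_jM_{xj}M_{xj}^\top$. Diagonalizing $P$ shows that $\|u_i^\top Pu_i\|_{L^{r/2}}\le Cr\operatorname{tr}P/O$. This proves the claim.

Taking $r=2\ell$ bounds the conditional mean of the largest squared coordinate at $x$ by $C\ell^2s_x^2$. Removing a trace does not increase the Frobenius norm, so

$$\mathbb E\sum_xs_x^2\le O^{-2}\sum_{i,j}\mathbb E\|\mathcal A(e_i\otimes\tilde Y_{\cdot j})\|^2=O^{-1}\mathbb E\|\mathcal Ay\|^2\le\Gamma/m+\delta^2 .$$

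Together with (16), this gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_x\|\Xi(x)\|_\infty^2\Big]\le\delta^2. \tag{18}$$

**Step 6: Concentration.** The matrices $X$ and $X'$ are $m^{-1/2}$-Lipschitz functions of $(w_k)$, from the Euclidean norm to the operator norm. By (12) and the resolvent identity, $\Xi$ is $\delta$-Lipschitz on $\mathcal E$. Let $D=f_O-Y'$, and consider

$$h_1=\Big(\sum_x\|\Xi(x)\|_\infty^2\Big)^{1/2},\qquad h_2=\|D+\Xi\|_F .$$

Extend each from $\mathcal E$ to a $\delta$-Lipschitz function on the whole space, and apply Gaussian concentration. After removing two events of probability $e^{-12\ell}$ from $\mathcal E$, each $h_i$ is within $\delta$ of a constant on $\mathcal E$. We now have $\Pr(\mathcal E^c)\le e^{-10\ell}\le m^{-10}$. Part 2 follows from (18).

For part 3, use

$$\mathbb E\|D+\mathcal Ay\|^2=\|D+\mathbb E\mathcal Ay\|^2+\mathbb E\|\mathcal Ay\|^2-\|\mathbb E\mathcal Ay\|^2 .$$

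By Step 4, the square root of this quantity is within $\delta$ of $\sqrt{\mathcal R}$. By (3), restricting the expectation to $\mathcal E$ changes it by a relative amount at most $9^{\ell+1}e^{-5\ell}\le m^{-2}$. Then (16) shows that $(\mathbb E[\mathbf 1_{\mathcal E}h_2^2])^{1/2}$ is within $\delta(1+\sqrt{\mathcal R})$ of $\sqrt{\mathcal R}$. Since $h_2$ is within $\delta$ of a constant on $\mathcal E$, part 3 follows. ∎

Finally, we bound the scale $\sigma$ for random data. Boldface denotes a kernel on the pooled inputs, without the ridge.

**Proposition E.2.** *Let $N'=N$ and $m=O$, and let all $2N$ inputs be i.i.d. and independent of the backbone. Put $\kappa=\max_{x,k}\big(\mathbf K_0(x,x)+O\,\mathbf G_k(x,x)\big)$, with the maximum over the pooled inputs. With probability at least $1-O^{-10}$,*

$$\sigma\le2\lambda+C\kappa\log(2OnN).$$

*Proof.* Pair each training input with a test input, and condition on the unordered pairs. Fix $k$, and take a feature map for $\mathbf K_0+O\mathbf G_k$. Let $\Sigma$ and $\Sigma'$ be the sums of feature outer products over the training and test sets.

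The difference $\Sigma'-\Sigma$ is a Rademacher series. After whitening by $\Sigma+\Sigma'+\mu I$, its variance parameter is at most $2\kappa/\mu$. Take $\mu=C\kappa\log(2OnN)$. By (4), with the stated probability, the whitened series has norm at most $\frac13$ for every $k$. Hence every function $h$ in the corresponding RKHS satisfies

$$\|h\|^2_{\rm test}\le2\|h\|^2_{\rm train}+\tfrac\mu2\|h\|^2_{\mathbf K_0+O\mathbf G_k}. \tag{19}$$

Given $\theta=(\theta_k)$, let $h=\sum_k\mathbf F_kQ_k^{1/2}\theta_k$, where $\mathbf F_k$ stacks $F_k$ and $F_k'$. Let $u=\sum_kJ_k\theta_k$, and let $\hat h$ be the ridge fit of $h$ with kernel $\mathbf K_O\preceq\mathbf K_0$.

The residual $h-\hat h$ equals $\sum_kR_k\theta_k$ on the test set and $\lambda K_O^{-1/2}u$ on the training set. The latter has squared norm at most $\lambda\|u\|^2$. Also $\|\hat h\|_{\mathbf K_0}\le\|u\|\le\|\theta\|$ and $\|h\|_{\mathbf K_0}\le\|\theta\|$. Applying (19) to the residual gives $\|\sum_kR_kR_k^\top\|\le2\lambda+2\mu$.

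If $\theta$ is supported on a single $k$, then $\|u\|^2$ and $\|h\|^2_{\mathbf K_0+O\mathbf G_k}$ are both at most $\|\theta\|^2/O$. The same argument gives $O\|R_k\|^2\le2\lambda+2\mu$. ∎
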